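\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Nearly Self-Sufficient Mechanisms for Efficient Nash Equilibrium\\ in Linear Supply Function Markets with Bounded Market Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how to finance efficiency in a market where $n$ firms with convex costs bid linear supply functions to serve inelastic demand. Lin, Wang and You showed that a subsidy or tax makes the Nash equilibrium efficient when at least two firms produce, but balancing its budget requires knowing the social optimum in advance. We give an explicit mechanism with the same equilibria that uses no cost information. If no firm supplies more than a fixed fraction $\alpha<1$ of demand, its budget imbalance is at most $n^{O(1)}2^{-n}$ times the market turnover. Up to a polynomial factor, this is optimal among all subsidy and tax rules that support the competitive dispatch and price with these bids. For fixed $\alpha<1/2$, no firm loses more than $O(1/n)$ of the turnover, which is the best possible order when the imbalance vanishes. We also find a sharp threshold in market concentration. For $\alpha=1-c/n$, the least worst-case imbalance is exponentially small if $c>1$, and is asymptotic to $\frac{1-c}{2(1+c)}\,n$ times the turnover if $c<1$.
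\end{abstract}

\section{Introduction}

A uniform clearing price coordinates production well when suppliers take it as given. In electricity and other concentrated markets, suppliers can move the price with their bids, and production is then misallocated. An operator can offset this \emph{market power} with subsidies, but has to raise the money for them. Taxing the same suppliers is delicate, since a tax that responds to a supplier's own bid changes its incentives again.

The efficiency loss of supply function bidding has been bounded for a parameterized family of bids in \cite{JT11} and for linear bids in \cite{LCD15}. The loss can be removed by applying Vickrey--Clarke--Groves (VCG) payments to scalar bids \cite{YH07,JT09}, and \cite{TLU18} relates such payments to clearing prices. Our starting point is the mechanism of Lin, Wang and You \cite{LWY}, which adds to linear supply function bidding a transfer with a tuning constant $\phi$. Their main theorem states that a Nash equilibrium exists and is efficient if at least two firms produce at the social optimum. One value of $\phi$ makes the market \emph{self-sufficient}, meaning that the transfers sum to zero. That value depends on the unknown optimum, and \cite{LWY} leaves the choice of $\phi$ in operation open.

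Budget balance has been pursued in several related models. \cite{RT14} obtains it exactly for inelastic demand by changing the market format, so that each producer submits both a price and a quantity. \cite{GC09,M09} return VCG payments through rebates that depend on the other agents' bids, with exponentially small worst-case loss for a fixed number of identical items. \cite{TVBS} carries this approach over to scalar bids for a divisible good and optimizes linear rebates numerically. For the public project problem, \cite{G26} obtains a worst-case loss of $O(1/\log\log n)$. The closest work to ours is that of Moulin \cite{M10} on efficient cost sharing. There, as here, a function of the total bid must be approximated by terms that each omit one bid. Moulin obtains polynomial rates for power costs, and exponential convergence along a given sequence of users for analytic costs. In our market the function is the reciprocal of the total bid. It is singular at zero and must be approximated in relative error at all scales at once, so these results do not apply.

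Our work keeps the bids, the clearing rule and the equilibria of \cite{LWY}, and replaces the constant $\phi$ by a function of the rivals' bids. The only design input is an upper bound $\alpha$ on market shares. A wrong choice of $\alpha$ affects the transfers but never the efficiency. We measure budget imbalance as a fraction of the turnover, i.e., price times demand.

The paper makes three contributions.

\noindent
\emph{1}. We strengthen the main theorem of \cite{LWY} with a budget guarantee that needs no knowledge of costs (Theorem~\ref{thm:main}). For fixed $\alpha<1$, the imbalance is at most $n^{O(1)}2^{-n}$ at every bid profile with shares at most $\alpha$. For comparison, at $\alpha=1/3$ the worst-case imbalance of the best constant $\phi$ tends to $1/8$. For fixed $\alpha<1/2$, each firm's loss at an equilibrium with such shares is $O(1/n)$ of the turnover.

\noindent
\emph{2}. We prove lower bounds for all transfer rules that support the competitive dispatch and price in this market (Theorem~\ref{thm:lower}). For fixed $\alpha$, the imbalance above is optimal up to a polynomial factor, and any vanishing imbalance forces individual losses of order $1/n$.

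\noindent
\emph{3}. We determine how much concentration is compatible with near self-sufficiency (Theorem~\ref{thm:threshold}). Suppose the rivals of the largest firm are only known to supply a fraction $c/n$ of demand. Then the least imbalance changes from exponentially small to linear in $n$ at $c=1$, and we find the exact leading constant for $c<1$.

Section~2 sets up the market and its equilibria. Section~3 presents the mechanism and proves the three theorems. Section~4 treats implementation and a benchmark, Section~5 gives numerical values, and Section~6 concludes.

\section{Preliminaries}

\subsection{System Model}

Firms $i\in\mathcal N=\{1,\dots,n\}$, $n\ge2$, serve a demand $d>0$. Firm $i$ bids the slope $b_i\ge0$ of a supply function $q_i=b_ip$. Write $B=(b_1,\dots,b_n)$, let $B_{-i}$ be the bids of the rivals of $i$, and put $S=\sum_jb_j$ and $S_{-i}=S-b_i$. As in \cite{LWY}, the profile $B=0$ is not admitted. The market clears at
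\begin{equation}\label{eq:clear}
p=\frac dS,\qquad q_i=\frac{d\,b_i}{S}.
\end{equation}
A firm is \emph{active} if $q_i>0$, and $pd$ is the \emph{turnover}.

\begin{assumption}
Firm $i$ has a private capacity $\bar q_i\in(0,d]$, and $\sum_i\bar q_i>d$. Its private cost $C_i$ is continuous, convex and strictly increasing on $[0,\bar q_i]$, with $C_i(0)=0$, and equals $+\infty$ on $(\bar q_i,d]$.
\end{assumption}

The model of \cite{LWY} is the case of continuously differentiable costs with $\bar q_i=d$. For real $x\ge0$ and integer $m\geq 0$ we write $\binom{m+x}{m}=\prod_{j=1}^m(1+x/j)$.

\subsection{Competitive Equilibrium}

\begin{definition}
A profile $B$ is a competitive equilibrium if, with $p$ and $q$ given by \eqref{eq:clear}, each $q_i$ maximizes $py-C_i(y)$ over $y\in[0,d]$.
\end{definition}

A dispatch is \emph{efficient} if it solves
\begin{equation}\label{eq:opt}
\min\Big\{\sum_iC_i(q_i):\ q\ge0,\ \sum_iq_i=d\Big\}.
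\end{equation}

\begin{proposition}\label{prop:CE}
A dispatch is efficient if and only if it is the dispatch of a competitive equilibrium.
\end{proposition}

\begin{proof}
Summing the firms' optimality inequalities shows that a competitive dispatch is efficient. Conversely, let $q$ be efficient. The hyperplane in \eqref{eq:opt} meets the interior of $\prod_i[0,\bar q_i]$, so there is a Lagrange multiplier $p$ for which each $q_i$ maximizes $py-C_i(y)$. An active firm has $pq_i\ge C_i(q_i)>0$, so $p>0$. Take $b_i=q_i/p$.
\end{proof}

\subsection{Nash Equilibrium}

A \emph{mechanism} is a family of real functions $\Delta\pi_i(B)$ that do not depend on the costs. The net profit of firm $i$ is $pq_i-C_i(q_i)+\Delta\pi_i(B)$. A positive transfer is a subsidy and a negative one is a tax. As in \cite{LWY}, inactive firms may be taxed.

\begin{definition}
A profile $B$ is a Nash equilibrium if its dispatch respects the capacities and no firm can raise its net profit by changing its own bid.
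\end{definition}

We will use mechanisms of the form
\begin{equation}\label{eq:form}
\Delta\pi_i=\frac{q_i^2}{2S_{-i}}-\phi_i(B_{-i})\frac{d^2}{2S_{-i}}\quad\text{if }S_{-i}>0,
\qquad \Delta\pi_i=0\quad\text{if }S_{-i}=0 .
\end{equation}
We call $\phi_id^2/(2S_{-i})$ the \emph{fee} of firm $i$. The transfer of \cite{LWY} is the case where all $\phi_i$ equal one constant $\phi$. When $\phi=0$, the total payment is the VCG payment for the surrogate costs $q_i^2/(2b_i)$, in the spirit of \cite{YH07,JT09}. The next proposition is a routine extension of the main theorem of \cite{LWY}.

\begin{proposition}\label{prop:NE}
For any functions $\phi_i$, the Nash equilibria under \eqref{eq:form} are exactly the competitive equilibria with at least two active firms. At each of them, the net profit of a firm is at least the negative of its fee.
\end{proposition}

\begin{proof}
A sole active firm either exceeds its capacity or gains by lowering its bid, so such a profile is not a Nash equilibrium. Suppose now that $S_{-i}>0$ for all $i$. By varying $b_i$, firm $i$ chooses any supply $y\in[0,d)$, at the price $(d-y)/S_{-i}$. Its net profit is
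\[
\frac{dy-y^2/2}{S_{-i}}-C_i(y)-\phi_i(B_{-i})\frac{d^2}{2S_{-i}} .
\]
The first term is smooth and concave, with derivative $p$ at $y=q_i$. Hence $q_i$ is optimal if and only if $p$ is a subgradient at $q_i$ of $C_i$ on $[0,d]$. This is the competitive condition. The last claim follows by comparing with $y=0$.
\end{proof}

\section{Efficient and Nearly Self-Sufficient Nash Equilibrium}

By Proposition~\ref{prop:NE}, the functions $\phi_i$ are free to be used for the budget. Fix $\alpha\in(1/n,1)$ and put
\[
K_\alpha=\{B\ne0:\ b_i\le\alpha S\text{ for all }i\},\qquad \kappa=\frac1{1-\alpha}.
\]
Thus $K_\alpha$ consists of the profiles at which no firm supplies more than $\alpha d$. The \emph{imbalance} of a mechanism is
\[
\sup_{B\in K_\alpha}\frac{\big|\sum_i\Delta\pi_i(B)\big|}{pd}.
\]
It is convenient to substitute
\begin{equation}\label{eq:phi}
\phi_i(B_{-i})=1-(n+1)S_{-i}\,h_i(B_{-i}).
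\end{equation}
Since $d-q_i=pS_{-i}$, we have $(q_i^2-d^2)/(2S_{-i})=-p(d+q_i)/2$. Summing over $i$ gives, on $K_\alpha$,
\begin{equation}\label{eq:budget}
\frac{\sum_i\Delta\pi_i}{pd}=\frac{n+1}{2}\Big(S\sum_ih_i(B_{-i})-1\Big).
\end{equation}
The imbalance of \eqref{eq:form} is therefore $\frac{n+1}2\mathcal E(h)$, where
\[
\mathcal E(h)=\sup_{B\in K_\alpha}\Big|S\sum_ih_i(B_{-i})-1\Big| .
\]

\subsection{Efficiency Recovery Mechanism}

The design starts from $1/S=\int_0^\infty\prod_ie^{-tb_i}\dd t$. On the unit cube, $\prod_iy_i$ differs from $\prod_i(y_i-\frac12)$ by terms that each omit a variable, and the latter product has modulus at most $2^{-n}$. This observation is classical; see \cite{F66} for approximation problems of this kind, and \cite{G26} for a different use of an integral representation in redistribution. It cannot be applied directly, because $\int_0^\infty\prod_i(e^{-tb_i}-\frac12)\dd t$ diverges. A cutoff at a multiple of $1/S$ would depend on every firm's own bid. We therefore arrange the firms in a random order, and compute each firm's cutoff from the bids that precede it.

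Fix $\theta\in(0,\frac12]$ and $L>0$. For an ordering of the firms, let $x_1,\dots,x_n$ be the bids in that order, and for $0\le j\le n$ put
\[
P_j=\sum_{l\le j}x_l,\qquad R_j=\sum_{l>j}x_l,\qquad
M_j=\max\Big\{0,\ \max_{l\le j}\Big(\frac{x_l}{\alpha}-P_l\Big)\Big\},\qquad T_j=\frac{L}{M_j}.
\]
Here $M_0=0$ and $L/0=\infty$. The number $x_l/\alpha-P_l$ is what the later firms must bid in total for the $l$th share to be at most $\alpha$. The first positive bid makes this number positive, so $M_j=0$ if and only if $P_j=0$. To the firm in position $j$ we assign
\begin{equation}\label{eq:a}
a_j=\theta\int_0^{T_{j-1}}e^{-tR_j}\prod_{l<j}\big(e^{-tx_l}-\theta\big)\dd t .
\end{equation}
This does not involve $x_j$. It is finite whenever some rival bids positively, since then $T_{j-1}<\infty$ or $R_j>0$.

\begin{definition}\label{def:mech}
The mechanism $\mathcal M(\theta,L)$ is given by \eqref{eq:form} and \eqref{eq:phi}, where $h_i(B_{-i})$ is the average, over all $n!$ orderings, of the number \eqref{eq:a} assigned to firm $i$.
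\end{definition}

The mechanism is deterministic and treats the firms symmetrically. Its analysis rests on the following lemma, which shows that the last cutoff is on average not much larger than $L/S$.

\begin{lemma}\label{lem:order}
Let $x_1,\dots,x_m$ be a uniformly random ordering of $m\ge0$ given nonnegative numbers, with partial sums $P_j$. Let $u\ge0$ satisfy $u+P_m>0$, and put $U=\max\{u,\max_{j}(x_j/\alpha-P_j)\}$. Then $U>0$ and
\[
\E\,\frac{u+P_m}{U}\le\binom{m+\kappa}{m}.
\]
\end{lemma}

\begin{proof}
Let $V_j=P_j+\max\{u,\max_{l>j}(x_l/\alpha-P_l)\}$. Then $V_m=u+P_m$, $V_0=U$, and
\[
V_{j-1}=\max\{V_j,\,x_j/\alpha\}-x_j .
\]
Since $x_j$ is at most $\alpha$ times this maximum, $V_{j-1}\ge V_j/\kappa$, and so all $V_j$ are positive. Also $V_j\le V_{j-1}+x_j$. Together these give
\[
\frac{V_j}{V_{j-1}}\le1+\frac{x_j}{V_{j-1}}\le1+\frac{\kappa x_j}{V_j}.
\]
Condition on $x_{j+1},\dots,x_m$. This determines $P_j$ and $V_j$, and the conditional mean of $x_j$ is $P_j/j\le V_j/j$. Hence $\E[1/V_{j-1}]\le(1+\kappa/j)\,\E[1/V_j]$. Apply this for $j=1,\dots,m$.
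\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $1/n<\alpha<1$. The mechanism $\mathcal M(\frac12,n)$ has the following properties.
\begin{enumerate}
\item[(a)] For all costs satisfying Assumption~1, a Nash equilibrium exists if and only if some efficient dispatch has at least two active firms. Every Nash equilibrium is a competitive equilibrium, and is thus efficient.
\item[(b)] At every profile $B\in K_\alpha$, whether or not it is an equilibrium,
\begin{equation}\label{eq:upper}
\Big|\sum_i\Delta\pi_i\Big|\le\frac{(n+1)^2}{2^{n+1}}\binom{n+\kappa}{n}\,pd .
\end{equation}
\item[(c)] There is an absolute constant $C$ such that, if $\delta=\frac12-\alpha>0$, every firm has net profit at least $-C\,pd/(\delta^2n)$ at every Nash equilibrium in $K_\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Propositions~\ref{prop:CE} and~\ref{prop:NE}.

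\emph{Part (b).} We keep $\theta$ and $L$ general at first, for later use. Fix $B\in K_\alpha$ and an ordering, and let
\[
G_j(t)=e^{-tR_j}\prod_{l\le j}\big(e^{-tx_l}-\theta\big),\qquad 0\le j\le n .
\]
Then $G_0(t)=e^{-tS}$ and $a_j=\int_0^{T_{j-1}}(G_{j-1}-G_j)$. Both $G_{j-1}$ and $G_j$ are integrable on $(0,T_{j-1})$, because $T_{j-1}=\infty$ implies $R_j=S-x_j>0$. The cutoffs satisfy $\infty=T_0\ge T_1\ge\dots\ge T_n$, with $T_n<\infty$. Telescoping yields
\begin{equation}\label{eq:tele}
\sum_{j=1}^na_j=\frac1S-\int_0^{T_n}G_n-\sum_{j:\,T_j<T_{j-1}}\int_{T_j}^{T_{j-1}}G_j .
\end{equation}

The share bound $x_l\le\alpha S$ says exactly that $x_l/\alpha-P_l\le R_l$. Suppose that $T_j<T_{j-1}$. Then the maximum defining $M_j$ is attained at $l=j$, so the maximum defining $M_n$ is attained at some $l\ge j$. It follows that $0<M_j\le M_n\le R_j$. Using $|e^{-tx}-\theta|\le1-\theta$, we get
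\[
\Big|\int_{T_j}^{T_{j-1}}G_j\Big|\le(1-\theta)^j\,\frac{e^{-LR_j/M_j}}{R_j}\le(1-\theta)^j\,\frac{e^{-L}}{M_n}.
\]
Substituting in \eqref{eq:tele} gives
\begin{equation}\label{eq:key}
\Big|\sum_ja_j-\frac1S\Big|\le\frac{1-\theta}{\theta}\cdot\frac{e^{-L}}{M_n}+\int_0^{T_n}\prod_{i}\big|e^{-tb_i}-\theta\big|\dd t .
\end{equation}
For $\theta=\frac12$ and $L=n$, the right side is at most $(e^{-n}+n2^{-n})/M_n\le(n+1)2^{-n}/M_n$. Lemma~\ref{lem:order} with $u=0$ gives $\E[S/M_n]\le\binom{n+\kappa}{n}$. Therefore
\begin{equation}\label{eq:meanabs}
\E\,\Big|S\sum_ja_j-1\Big|\le\frac{n+1}{2^n}\binom{n+\kappa}{n}.
\end{equation}
Since $\sum_ih_i=\E\sum_ja_j$, the bound \eqref{eq:upper} follows from \eqref{eq:budget}.

\emph{Part (c).} Here $n\ge3$ and $\kappa<2$. On $K_\alpha$ we have $S_{-i}>S/2$, so the fee of firm $i$ is at most $|\phi_i|\,pd$. By Proposition~\ref{prop:NE}, it suffices to show that $\phi_i=O(1/(\delta^2n))$ on $K_\alpha$, with an absolute implied constant.

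Scaling all bids leaves $\phi_i$ unchanged, so let $S=1$ and put $Y=S_{-i}\ge\frac12+\delta$. The number $m$ of predecessors of firm $i$ is uniform on $\{0,\dots,n-1\}$. Given $m$, the rivals are in uniformly random order, and expectations below refer to this order. Then
\begin{equation}\label{eq:hI}
nh_i=\sum_{m=0}^{n-1}2^{-m-1}\,\E I_m,\qquad
I_m=\int_0^{T_m}e^{-t(Y-P_m)}\prod_{l\le m}\big(2e^{-tx_l}-1\big)\dd t .
\end{equation}
We compare $I_m$ with $1/Y=\int_0^\infty e^{-t(Y-P_m)}\prod_{l\le m}e^{-tx_l}\dd t$. All factors of the two products have modulus at most $1$, and corresponding factors differ by at most $tx_l$. So the products differ by at most $\min\{2,tP_m\}$. Moreover $M_m\le1$, so $T_m\ge n$. Hence
\[
\Big|I_m-\frac1Y\Big|\le2e^{-n/2}+J_m,\qquad J_m=\int_0^{T_m}e^{-t(Y-P_m)}\min\{2,tP_m\}\dd t .
\]

If $P_m\le\frac12$, then $Y-P_m\ge\delta$ and $J_m\le P_m/\delta^2$. Note that $\E P_m\le m/(n-1)$.

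If $P_m>\frac12$, we use $J_m\le2T_m=2n/M_m$. Given any set of predecessors with $P_m>\frac12$, Lemma~\ref{lem:order} with $u=0$ bounds the conditional mean of $2n/M_m$ by $4n\binom{m+2}{2}$. To bound the probability of this case, let $Z=P_m^2-\sum_{l\le m}x_l^2\ge0$. Any two given rivals both precede $i$ with probability $\frac{m(m-1)}{(n-1)(n-2)}$, so $\E Z$ is at most this number. When $P_m>\frac12$, we have $Z\ge P_m(P_m-\alpha)>\delta/2$. Markov's inequality gives
\[
\Pr\Big(P_m>\frac12\Big)\le\frac{2m(m-1)}{\delta(n-1)(n-2)} .
\]

Combining the two cases,
\[
\Big|\E I_m-\frac1Y\Big|\le2e^{-n/2}+\frac{m}{\delta^2(n-1)}+\frac{8n\,m(m-1)}{\delta(n-1)(n-2)}\binom{m+2}{2}
=O\Big(\frac{(m+1)^4}{\delta^2n}\Big).
\]
The series $\sum_m2^{-m}(m+1)^4$ converges, so \eqref{eq:hI} gives $nYh_i=1+O(1/(\delta^2n))$. By \eqref{eq:phi}, $\phi_i=1-\frac{n+1}{n}\,nYh_i=O(1/(\delta^2n))$.
\end{proof}

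\subsection{Can the Imbalance Be Smaller?}

We now compare $\mathcal M(\frac12,n)$ with arbitrary mechanisms, which need not be continuous or symmetric.

\begin{definition}
A mechanism is $\alpha$-competitive if, whenever all costs are strictly convex quadratics satisfying Assumption~1 with $\bar q_i=d$, each competitive equilibrium in $K_\alpha$ is a Nash equilibrium. Let $\rho(n,\alpha)$ be the infimum of the imbalance over all $\alpha$-competitive mechanisms.
\end{definition}

For these costs, a competitive equilibrium in $K_\alpha$ is the only competitive equilibrium. The definition thus asks only that \emph{some} Nash equilibrium have the efficient dispatch and a price equal to marginal cost. All mechanisms \eqref{eq:form} qualify. The converse is an analogue of Holmstr\"om's characterization of Groves mechanisms \cite{H79}.

\begin{lemma}\label{lem:char}
Under an $\alpha$-competitive mechanism, every $B\in K_\alpha$ is a Nash equilibrium for some quadratic costs, and on $K_\alpha$ the mechanism has the form \eqref{eq:form}. Consequently $\rho(n,\alpha)=\frac{n+1}{2}\inf_h\mathcal E(h)$.
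\end{lemma}

\begin{proof}
Let $B\in K_\alpha$ have price $p$ and dispatch $q$. For $0<\xi<p/(2d)$, the costs $C_j(y)=py+\xi(y^2-2q_jy)$ are strictly increasing and strictly convex, and $B$ is a competitive equilibrium for them. Hence $B$ is a Nash equilibrium.

Write $\tau_i=pq_i+\Delta\pi_i$ for the total payment. Let $B'=(b_i',B_{-i})\in K_\alpha$ have price $p'$ and dispatch $q'$. Letting $\xi\to0$ in the equilibrium inequalities at $B$ and at $B'$ gives
\[
p'(q_i'-q_i)\le\tau_i(B')-\tau_i(B)\le p(q_i'-q_i).
\]
The same bounds hold for the mechanism \eqref{eq:form} with $\phi_i=0$. So $f(b_i)=\Delta\pi_i-q_i^2/(2S_{-i})$ satisfies
\[
|f(b_i')-f(b_i)|\le|p-p'|\,|q_i'-q_i|\le\frac{d^2}{S_{-i}^3}\,|b_i'-b_i|^2 .
\]
The set $\{b_i:(b_i,B_{-i})\in K_\alpha\}$ is an interval, so $f$ is constant on it. This is the form \eqref{eq:form}, and the last claim follows from \eqref{eq:budget}.
\end{proof}

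\begin{theorem}\label{thm:lower}
Let $1/n<\alpha<1$.
\begin{enumerate}
\item[(a)] With $\gamma=n(1-\alpha)/(n\alpha-1)$,
\begin{equation}\label{eq:lower}
\rho(n,\alpha)\ge\frac{n+1}{2^{n+1}}\binom{n+\gamma}{n}^{-1}.
\end{equation}
In particular, no $\alpha$-competitive mechanism is exactly self-sufficient at all equilibria in $K_\alpha$.
\item[(b)] Let $m=\lceil1/\alpha\rceil+1\le n$. If an $\alpha$-competitive mechanism has imbalance $\varepsilon<\frac1{2m}$, then for some quadratic costs there is a Nash equilibrium in $K_\alpha$ at which a firm has net profit at most $-\frac1n\big(\frac1{2m}-\varepsilon\big)pd$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use the alternating sum over a box, a standard test for budget balance \cite{W80}. Consider the $2^n$ profiles with every $b_i\in\{\gamma/n,\gamma/n+1\}$. A profile with $j$ high bids has $S=\gamma+j$. All these profiles lie in $K_\alpha$, because $1/n<\alpha$ and $\gamma/n+1=\alpha(\gamma+1)$. At each of them, $|\sum_ih_i-1/S|\le\mathcal E(h)/\gamma$. The sum with signs $(-1)^j$ annihilates every function that omits a bid. Therefore
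\[
\frac{2^n\mathcal E(h)}{\gamma}\ge\sum_{j=0}^n\binom nj\frac{(-1)^j}{\gamma+j}
=\int_0^1y^{\gamma-1}(1-y)^n\dd y=\frac1\gamma\binom{n+\gamma}{n}^{-1},
\]
and Lemma~\ref{lem:char} gives \eqref{eq:lower}.

(b) By Lemma~\ref{lem:char}, the mechanism has the form \eqref{eq:form} on $K_\alpha$. Let $m$ firms bid $1$ and the others bid $0$. The turnover is $d^2/m$, and $\sum_iq_i^2/(2S_{-i})=d^2/(2m(m-1))$. So some firm $i$ has a fee of at least
\[
\frac{d^2}{nm}\Big(\frac1{2(m-1)}-\varepsilon\Big)>0 .
\]
Now set $b_i=0$. The fee is unchanged and becomes the firm's net loss. At least $m-1\ge1/\alpha$ firms still bid $1$. The new profile therefore lies in $K_\alpha$, has turnover at most $d^2/(m-1)$, and is a Nash equilibrium for suitable costs by Lemma~\ref{lem:char}. The ratio of loss to turnover is at least $\frac1n\big(\frac1{2m}-\frac{m-1}{m}\varepsilon\big)\ge\frac1n\big(\frac1{2m}-\varepsilon\big)$.
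\end{proof}

Part (b) and Theorem~\ref{thm:main}(c) quantify, for fixed $\alpha<1/2$, the tradeoff between self-sufficiency and profitability that was observed numerically in \cite{LWY}. For the imbalance we obtain the exact exponential rate.

\begin{corollary}\label{cor:rate}
For fixed $\alpha\in(0,1)$, $\log_2\rho(n,\alpha)=-n+O_\alpha(\log n)$. If $n\alpha_n\to\infty$ and $n(1-\alpha_n)\to\infty$, then $\rho(n,\alpha_n)=2^{-n+o(n)}$. In both cases $\mathcal M(\frac12,n)$ attains the stated rate.
\end{corollary}

\begin{proof}
For $x>0$,
\[
\ln\binom{n+x}{n}\le\int_0^n\ln(1+x/t)\dd t=n\ln(1+x/n)+x\ln(1+n/x).
\]
This is $O(\log n)$ for bounded $x$, and $o(n)$ for $x=o(n)$. Apply it with $x=\kappa$ in \eqref{eq:upper} and with $x=\gamma$ in \eqref{eq:lower}.
\end{proof}

\subsection{How Dominant Can a Firm Be?}

Efficiency needs only a second active firm, however small. Near self-sufficiency needs more, and the next theorem locates the boundary.

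\begin{theorem}\label{thm:threshold}
Let $n\to\infty$ with $n(1-\alpha_n)\to c\in[0,\infty)$.
\begin{enumerate}
\item[(a)] If $c>1$, there are $\theta\in(0,\frac14]$ and $\beta>0$, depending only on $c$, such that $\mathcal M(\theta,2n)$ has imbalance at most $e^{-\beta n}$ for all large $n$.
\item[(b)] If $c\le1$, then
\[
\frac{\rho(n,\alpha_n)}{n}\longrightarrow\frac{1-c}{2(1+c)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\alpha=\alpha_n$, so that $n/\kappa\to c$.

\emph{Part (a).} Since $c>1$, we can fix a small $z\in(0,\frac13]$ with $(1+z)(1-z)^{1/c}>1$. Put $\theta=z/(1+z)$, $\ell=\ln\frac1{2\theta}$ and $L=2n$. Fix $B\in K_\alpha$. We multiply \eqref{eq:key} by $S$ and average over orderings. For large $n$ we have $\kappa\le n$, so by Lemma~\ref{lem:order} the first term contributes at most $z^{-1}e^{-2n}\binom{2n}{n}\le z^{-1}(4/e^2)^n$.

For the second term, let $A(t)=\{i:tb_i>\ell\}$. If $i\in A(t)$, then $e^{-tb_i}<2\theta$, and so $|e^{-tb_i}-\theta|\le\theta$. Every other factor is at most $1-\theta$. Hence
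\[
\prod_i\big|e^{-tb_i}-\theta\big|\le(1+z)^{-n}z^{|A(t)|}.
\]
The sets $A(t)$ do not depend on the ordering. They are nested, so there is at most one of each size. Fix one of them, $A$, of size $m$. Apply Lemma~\ref{lem:order} to the bids of the firms in $A$, in the induced order, with $u=\sum_{i\notin A}b_i$. Deleting the other firms lowers each partial sum by at most $u$, so $U\le M_n+u$. If $0<t\le T_n$ and $A(t)=A$, then $M_n\le2n/t$ and $u\le n\ell/t$, whence $t\le(2+\ell)n/U$. By the lemma, the set of such $t$ has expected length at most $(2+\ell)n\binom{m+\kappa}{m}/S$. Summing over $m$,
\[
S\,\E\int_0^{T_n}\prod_i\big|e^{-tb_i}-\theta\big|\dd t
\le\frac{(2+\ell)n}{(1+z)^n}\sum_{m\ge0}\binom{m+\kappa}{m}z^m
=\frac{(2+\ell)n}{(1+z)^n(1-z)^{\kappa+1}} .
\]
This is exponentially small by the choice of $z$. Now \eqref{eq:budget} proves (a).

\emph{Part (b), lower bound.} By Lemma~\ref{lem:char}, part (b) amounts to $\inf_h\mathcal E(h)\to\frac{1-c}{1+c}$. For the lower bound we may assume that $c<1$, and that $n$ is so large that $\lambda=n/\kappa\le1$. Then $\kappa\ge2$ and $\alpha\ge\frac12$. We may also assume that $\varepsilon=\mathcal E(h)<1$. After averaging over permutations of the firms, all $h_i$ equal one symmetric function $h$ on $\mathbb R_+^{n-1}\setminus\{0\}$, and the error is still at most $\varepsilon$. Let $|x|$ be the sum of the entries of $x$, and put $g(x)=|x|\,h(x)$.

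We first show that $g$ is bounded. Let $y$ be the largest entry of $x$, and suppose it occurs $r$ times. Then $(x,y)\in K_\alpha$, so
\[
\Big|(r+1)h(x)+\sum_{i:\,x_i<y}h(x_{-i},y)\Big|\le\frac2y .
\]
Each vector $(x_{-i},y)$ in the sum has largest entry $y$, occurring $r+1$ times. Downward induction from $r=n-1$ bounds $y|h(x)|$ by a constant that depends only on $n$. Since $|x|\le ny$, the function $g$ is bounded.

Next, for any $x$ take $y=(\kappa-1)|x|$. Then $(x,y)\in K_\alpha$, with total $\kappa|x|$, and so
\begin{equation}\label{eq:rec}
1-\varepsilon\le\kappa g(x)+\sum_{i=1}^{n-1}w_i\,g(x_{-i},y)\le1+\varepsilon,
\qquad w_i=\frac{\kappa|x|}{\kappa|x|-x_i}.
\end{equation}
Here $0<w_i\le1+x_i/|x|$, so $\sum_iw_i\le n$. Let $\Gamma=n\sup g$ and $s=\max\{0,\Gamma-(1-\varepsilon)\}$. The sum in \eqref{eq:rec} is at most $1-\varepsilon+s$, so the left inequality gives $g\ge-s/\kappa$ everywhere. The sum is then at least $-\lambda s$, and the right inequality gives
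\[
\Gamma\le\lambda(1+\varepsilon)+\lambda^2s\le\lambda(1+\varepsilon)+s .
\]
Thus $\min\{\Gamma,1-\varepsilon\}=\Gamma-s\le\lambda(1+\varepsilon)$. The profile of equal bids shows that $\Gamma\ge\frac{n-1}{n}(1-\varepsilon)$. We conclude that
\[
\frac{1-\varepsilon}{1+\varepsilon}\le\frac{n\lambda}{n-1}.
\]
The right side tends to $c$, so $\liminf_n\inf_h\mathcal E(h)\ge\frac{1-c}{1+c}$.

\emph{Part (b), upper bound.} For $c=0$, take $h=0$. For $0<c\le1$, fix $\eta\in(0,1)$ and an integer $D\ge1$. For a nonnegative vector $x$, let $r_l(x)$ be the sum that remains after its $l$ largest entries are deleted. Define
\[
\sigma_l(x)=\min\Big\{\eta,\ \frac{r_{l-1}(x)}{n\,r_l(x)}\Big\},\qquad
H(x)=\sum_{m=0}^D(-1)^m\prod_{l=1}^m\sigma_l(x),
\]
with $\sigma_l(x)=\eta$ if $r_l(x)=0$. The terms of $H$ alternate in sign and decrease in modulus, so $0\le H\le1$.

Let $B\in K_\alpha$, labeled so that $b_1\ge\dots\ge b_n$. Since $\sigma_l(B_{-1})=\sigma_{l+1}(B)$,
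\begin{equation}\label{eq:Hrec}
\big|H(B)+\sigma_1(B)H(B_{-1})-1\big|\le\eta^{D+1}.
\end{equation}
For $i\ge D+2$ and $0\le l\le D$, we have $r_l(B_{-i})=r_l(B)-b_i$ and $b_i\le r_l(B)/(i-D)$. So deleting $b_i$ multiplies each such $r_l$ by a factor in $[1-\frac1{i-D},1]$. It therefore changes each of $\sigma_1,\dots,\sigma_D$ by at most $1/(i-D)$, and
\[
|H(B_{-i})-H(B)|\le\frac{D^2}{i-D}.
\]
For $i\ge2$ we also have $1\le S/S_{-i}\le1+2b_i/S$. It follows that, uniformly in $B$,
\[
F(B):=S\sum_i\frac{H(B_{-i})}{nS_{-i}}=\frac{S}{nS_{-1}}H(B_{-1})+H(B)+O\Big(\frac{D^2\log n}{n}\Big).
\]
By \eqref{eq:Hrec}, $F(B)$ is within $\eta^{D+1}+o(1)$ of
\[
1+\Big(\frac{S}{nS_{-1}}-\sigma_1(B)\Big)H(B_{-1}).
\]
The bracket equals $\max\{0,S/(nS_{-1})-\eta\}$. Since $S/S_{-1}\le\kappa$, it lies in $[0,1/c-\eta+o(1)]$. Thus $F(B)$ is within $1-\eta+\eta^{D+1}+o(1)$ of the interval $[1,1/c]$. The functions
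\[
h_i(B_{-i})=\frac{2c}{1+c}\cdot\frac{H(B_{-i})}{nS_{-i}}
\]
therefore satisfy $\mathcal E(h)\le\frac{1-c}{1+c}+1-\eta+\eta^{D+1}+o(1)$. Let $n\to\infty$, then $D\to\infty$, and finally $\eta\to1$.
\end{proof}

\section{Implementation and Evaluation}

\subsection{Running the Mechanism}

The average over $n!$ orderings can be avoided by randomizing.

\noindent
\textbf{Step 1}: The market draws one uniformly random ordering of the firms, independently of the bids.

\noindent
\textbf{Step 2}: It collects the bids and clears according to \eqref{eq:clear}.

\noindent
\textbf{Step 3}: It evaluates the $n$ one-dimensional integrals \eqref{eq:a}, with $\theta=\frac12$ and $L=n$, and uses them as the $h_i$ in \eqref{eq:phi} and \eqref{eq:form}.

Every draw gives a mechanism of the form \eqref{eq:form}, so Theorem~\ref{thm:main}(a) holds for every draw. By \eqref{eq:meanabs}, the bound \eqref{eq:upper} holds at each $B\in K_\alpha$ for the expected absolute imbalance. Part (c) holds for the expected net profit.

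A market that must never run a deficit on $K_\alpha$ can apply the usual additive surcharge (see, e.g., \cite{G26}) to the deterministic mechanism. Let $\varepsilon\,pd$ be the right side of \eqref{eq:upper}, and add $2\varepsilon/n$ to each $\phi_i$. The extra fees total $\frac{\varepsilon d^2}{n}\sum_i1/S_{-i}$, which lies between $\varepsilon\,pd$ and $\kappa\varepsilon\,pd$. On $K_\alpha$ the market then retains between $0$ and $(1+\kappa)\varepsilon\,pd$.

Little knowledge of the shares is needed. By Corollary~\ref{cor:rate}, the choice $\alpha=1-n^{-1/2}$ gives imbalance $2^{-n+o(n)}$, and it covers any fixed share bound once $n$ is large.

\subsection{Benchmark with a Constant $\phi$}

\begin{proposition}\label{prop:const}
Let $\alpha=1/k$ for an integer $2\le k<n$, and put $Q_+=\frac1{k-1}$ and $Q_-=\frac1{n-1}$. The least imbalance of \eqref{eq:form} with a common constant $\phi$ is
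\begin{equation}\label{eq:const}
\frac{n+1}{2}\cdot\frac{Q_+-Q_-}{2(n+1)+Q_++Q_-},
\end{equation}
which tends to $\frac1{4(k-1)}$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Let $s_i=b_i/S$ and $Q=\sum_is_i^2/(1-s_i)$. Since $\sum_i1/(1-s_i)=n+1+Q$,
\[
\frac{\sum_i\Delta\pi_i}{pd}=\sum_i\frac{s_i^2-\phi}{2(1-s_i)}=\frac{(1-\phi)(n+1+Q)-(n+1)}{2}.
\]
On $K_\alpha$ we have $Q\ge Q_-$ by convexity, and $Q\le Q_+$ because $s_i/(1-s_i)\le Q_+$. These values are attained with $n$ and with $k$ equal active firms, respectively. The best $\phi$ makes the two extreme values opposite, which gives \eqref{eq:const}.
\end{proof}

\section{Case Study}

Table~\ref{tab} evaluates the formulas for markets in which no firm supplies more than one third of demand. The entries are worst-case values and bounds, not simulation results. With a constant $\phi$, the worst-case imbalance stays above a tenth of the turnover as the market grows. With $\mathcal M(\frac12,n)$, it is below $2\%$ for twenty firms and below $0.01\%$ for thirty. For markets with only a few firms, the bound \eqref{eq:upper} gives no improvement on a constant $\phi$.

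\begin{table}[h]
\centering
\caption{Worst-case imbalance as a fraction of turnover, for $\alpha=1/3$}\label{tab}
\begin{tabular}{cccc}
\toprule
$n$ & Best constant $\phi$, \eqref{eq:const} & $\mathcal M(\frac12,n)$, \eqref{eq:upper} & Any $\alpha$-competitive mechanism, \eqref{eq:lower}\\
\midrule
20 & $0.110$ & $\le1.6\times10^{-2}$ & $\ge2.0\times10^{-8}$\\
30 & $0.115$ & $\le5.9\times10^{-5}$ & $\ge1.6\times10^{-11}$\\
50 & $0.119$ & $\le3.2\times10^{-10}$ & $\ge1.1\times10^{-17}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

When market shares are at most a fixed $\alpha<1$, linear supply function bidding can be made exactly efficient, at the competitive price and without cost information, with a budget imbalance of at most $n^{O(1)}2^{-n}$ of the turnover. No subsidy and tax rule that supports the same dispatch and price has a better exponential rate. For fixed $\alpha<1/2$, the same mechanism keeps individual losses at the smallest possible order, $1/n$. Near self-sufficiency breaks down when the guaranteed share of the largest firm's rivals is $c/n$ with $c<1$.

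Three questions remain open: the exact polynomial factor in $\rho(n,\alpha)$, the order of $\rho$ at the critical value $c=1$, and whether losses of order $1/n$ are compatible with the optimal rate when $\alpha\ge1/2$.

\end{document}
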